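# A Short Proof of the Oracle Lower Bound for Detecting Combinatorial Structures in High-Temperature Ferromagnetic Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider testing the empty graph against a family of graphs on at most $s$ vertices, in a zero-field ferromagnetic Ising model with common edge parameter $\theta\le 1/(4s)$. Jin, Wang and Lu (2020) showed that polynomially many statistical queries cannot solve this problem when $\theta$ is below a threshold set by the sample size and the vertex overlap ratio of the family. We give a short, self-contained proof. A one-step recursion for spin moments and Parseval's identity replace the enumeration of paths and cycles in the original argument. The proof holds at every sample size and for every overlap ratio greater than one, with no loss in the constant.

## 1. Introduction

A basic question about a graphical model is whether its graph contains a given structure, such as a clique or a nearest neighbor graph. Scanning all positions of the structure is expensive, so one asks how strong the signal must be for an efficient test to exist. The oracle computational model makes this precise by counting the expectations that an algorithm estimates.

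For the simple zero-field ferromagnetic Ising model with an empty null graph, the main theorem of Jin et al. (2020, Theorem 3.1) gives a lower bound for general families of structures. Its proof rests on bounding the inner product of two likelihood ratios. This inner product is written as a ratio of partition functions and expanded over multigraphs. The shared edges are then removed by counting paths, and the remaining subgraphs are decomposed into cycles that pass through both structures. A rearrangement argument and two lemmas imported from Fan et al. (2018) complete the proof.

Our proof imports no lemmas and differs in three places.

- **The likelihood ratios.** Their Fourier coefficients are spin moments, so only subsets of the common vertices contribute to the inner product. Deleting a single edge gives a recursion that bounds all the moments. No path or cycle is counted, and the two graphs are never expanded together.
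- **The queries.** One Cauchy–Schwarz estimate, applied to a centered query and to its square, handles both signs of the deviation. It also handles the dependence of the tolerance on the variance under the alternative.
- **The overlaps.** A single cutoff replaces the rearrangement argument.

**Related work.** Statistical queries were introduced by Kearns (1998). Our outline, in which the oracle imitates the null and average correlations limit what one query can reveal, is that of Feldman et al. (2017). The oracle model was applied to mixture models by Fan et al. (2018) and to combinatorial inference by Lu et al. (2018). Cao et al. (2018) study structure detection in ferromagnets by counting Eulerian subgraphs, and they also give an oracle lower bound.

Our tools are classical. Diakonikolas et al. (2022, Lemma 3.8) use Parseval's identity in the same way, for distributions that are symmetric in a hidden set of coordinates. The high-temperature expansion goes back to van der Waerden (1941). Our moment bound is of the kind obtained by combining the Gaussian inequality of Newman (1975) with the two-point bound of Fisher (1967), and our recursion is an elementary relative of the inequalities of Simon (1980). Equation (5) below is Bombieri's (1971) form of Bessel's inequality. Our contribution is to combine these tools into a short proof for arbitrary edge sets.

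**Notation.** We write $[d]=\{1,\dots,d\}$, $\wedge$ and $\vee$ for minimum and maximum, and $\triangle$ for symmetric difference. For $B\subseteq[d]$, let $X_B=\prod_{u\in B}X_u$. For edge sets $S$ and $S'$, let $V(S)$ be the set of endpoints of edges in $S$, and let $V_{S,S'}=V(S)\cap V(S')$.

## 2. Background

### 2.1. Structure Detection in the Ising Model

Fix $\theta>0$ and integers $2\le s\le d$. An edge set $S$ on $[d]$ defines the distribution

$$
\mathbb P_S(x)\propto\exp\Big(\theta\sum_{\{u,v\}\in S}x_ux_v\Big),\qquad x\in\{\pm1\}^d .
$$

The empty graph gives the uniform distribution $\mathbb P_0$. Let $\mathcal E$ be a nonempty family of nonempty edge sets, each with $|V(S)|\le s$. We test $\mathbb P_0$ against $\{\mathbb P_S\}_{S\in\mathcal E}$.

### 2.2. Oracle Computational Model

**Definition 2.1 (Statistical query oracle).** An algorithm $\mathscr A$ adaptively chooses at most $T$ queries from a class $\mathcal Q_{\mathscr A}$ of functions $q:\{\pm1\}^d\to[-M,M]$. Let $n$ be the sample size and $\xi\in(0,1)$ the tail probability. Let $H\ge0$ be the capacity of the class, which is $\log|\mathcal Q_{\mathscr A}|$ when the class is finite. Put

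$$
a=\frac{H+\log(1/\xi)}{n},\qquad
\tau_q=\max\Big\{\frac{2Ma}{3},\ \sqrt{2a\operatorname{Var}[q(X)]}\Big\}. \tag{1}
$$

An oracle answers each query $q$ with a number $Z_q$. With probability at least $1-2\xi$, these must satisfy $|Z_q-\mathbb E[q(X)]|\le\tau_q$ for all $q\in\mathcal Q_{\mathscr A}$.

The mean and variance here are taken under the true distribution. We write $\tau_{q,S}$ for the tolerance under $\mathbb P_S$. The risk of $\mathscr A$ with an oracle $\mathcal O$ is

$$
R_n(\mathscr A,\mathcal O)=\inf_\psi\Big\{\mathbb P_0(\psi=1)+\max_{S\in\mathcal E}\mathbb P_S(\psi=0)\Big\},
$$

where $\psi$ ranges over tests based on the answers that $\mathscr A$ receives. If $\mathscr A$ is randomized, $\psi$ may also use its random seed.

## 3. Computational Lower Bound

Let $N_k(S)=|\{S'\in\mathcal E:|V_{S,S'}|=k\}|$. The vertex overlap ratio $\zeta$ of Jin et al. (2020) measures the geometric decay of these counts in $k$. We need only the following consequence, which is the one used in their Equation (37):

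$$
N_k(S)\le\zeta^{-k}|\mathcal E|\qquad\text{for all }S\in\mathcal E\text{ and }1\le k\le s. \tag{2}
$$

**Theorem 3.1.** *Suppose that $\mathcal E$ satisfies (2) with some $\zeta>1$. Let $\eta>0$ and $\kappa=1/(2\eta+8)$, and let $\mathscr A$ make at most $T\le d^\eta$ queries. If*

$$
\theta\le\kappa\,\frac{\log\zeta}{\log d+\log\zeta}\sqrt{\frac{H+\log(1/\xi)}{n}}\ \wedge\ \frac1{4s}, \tag{3}
$$

*then there is an oracle $\mathcal O$ such that $R_n(\mathscr A,\mathcal O)\ge1$ if $\mathscr A$ is deterministic, and $R_n(\mathscr A,\mathcal O)\ge1-1/d$ if $\mathscr A$ is randomized.*

In particular, $\liminf_{n\to\infty}R_n\ge1$ along any sequence of problems satisfying these hypotheses, with $d\to\infty$ in the randomized case. The proof is in Appendix A.

**Remark 3.2 (Comparison with the original statement).** We take the model and the original theorem in the form used and established in the supplement of Jin et al. (2020). The condition there is (3) with $H$ omitted and with the constant

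$$
[(\eta+1)\vee3]^{-1}(18\bar c^{\,3})^{-1/2},
$$

where $\bar c>1$ depends on a lower bound for $\zeta$. Since $H\ge0$, $2\eta+8\le4[(\eta+1)\vee3]$ and $4<\sqrt{18}$, that condition implies (3).

Enlarging either hypothesis can only increase the risk, and enlarging the tolerance keeps the oracle valid. The theorem therefore also covers composite hypotheses containing ours, and the tolerance of Fan et al. (2018).

**Example 3.3 (Copies of a fixed graph).** Let $\mathcal E$ consist of all copies in $[d]$ of a graph with $s$ non-isolated vertices, such as a clique, a nearest neighbor graph or a perfect matching. For uniform $S'\in\mathcal E$, the set $V(S')$ is a uniform $s$-subset of $[d]$. A union bound gives

$$
N_k(S)/|\mathcal E|\le\binom sk(s/d)^k\le(s^2/d)^k .
$$

If $s\le d^{1/2-\varepsilon}$ with $0<\varepsilon<1/2$, then (2) holds with $\zeta=d^{2\varepsilon}$. The theorem then applies whenever $\theta\le\kappa\varepsilon\sqrt{\log(1/\xi)/n}\wedge1/(4s)$.

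## Appendix

## A. Proof of Theorem 3.1: Lower Bound for Oracle Algorithms

For a query $q$, collect the alternatives under which the null mean is not an admissible answer:

$$
\mathcal C(q)=\{S\in\mathcal E:\ |\mathbb E_Sq-\mathbb E_0q|>\tau_{q,S}\}.
$$

The first lemma is the standard reduction to bounding the size of this set.

**Lemma A.1.** *If $T|\mathcal C(q)|\le|\mathcal E|/d$ for every $q\in\mathcal Q_{\mathscr A}$, then the conclusion of Theorem 3.1 holds.*

*Proof.* Let the oracle answer $\mathbb E_Sq$ when the true distribution is $\mathbb P_S$ with $S\in\mathcal C(q)$, and $\mathbb E_0q$ in all other cases. Every answer is within the tolerance.

Suppose that $\mathscr A$ is deterministic, and let $q_1,q_2,\dots$ be its queries under $\mathbb P_0$. The union of the sets $\mathcal C(q_i)$ contains at most a fraction $1/d<1$ of $\mathcal E$. For $S$ outside the union, induction on the rounds shows that the queries and answers under $\mathbb P_S$ equal those under $\mathbb P_0$. Any test makes the same decision in both cases, so $R_n\ge1$.

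If $\mathscr A$ is randomized, apply this argument with the seed fixed. The type I error plus the type II error averaged over $S\in\mathcal E$ is then at least $1-1/d$. Averaging over the seed finishes the proof. ∎

Write $L_S=d\mathbb P_S/d\mathbb P_0$ and

$$
K(S,S')=\mathbb E_0[(L_S-1)(L_{S'}-1)].
$$

The next lemma says that the alternatives detected by a single query must be correlated.

**Lemma A.2.** *Suppose that $\mathcal C=\mathcal C(q)$ is nonempty, and let $\gamma=\max_{S\in\mathcal C}|\mathcal C|^{-1}\sum_{S'\in\mathcal C}|K(S,S')|$. Then*

$$
\gamma+\frac{7\gamma}{2a}\ge1. \tag{4}
$$

*Proof.* Let $\langle\cdot\rangle$ denote the average over $S\in\mathcal C$. For any function $f$, put $\delta_S=\mathbb E_Sf-\mathbb E_0f=\mathbb E_0[f(L_S-1)]$. By Cauchy–Schwarz, the bound $|\delta_S\delta_{S'}|\le(\delta_S^2+\delta_{S'}^2)/2$ and the symmetry of $K$,

$$
\langle\delta_S^2\rangle^2
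=\Big(\mathbb E_0\big[f\,\langle\delta_S(L_S-1)\rangle\big]\Big)^2
\le\frac{\mathbb E_0[f^2]}{|\mathcal C|^2}\sum_{S,S'\in\mathcal C}\delta_S\delta_{S'}K(S,S')
\le\gamma\,\mathbb E_0[f^2]\,\langle\delta_S^2\rangle .
$$

Hence

$$
\big\langle(\mathbb E_Sf-\mathbb E_0f)^2\big\rangle\le\gamma\,\mathbb E_0[f^2]. \tag{5}
$$

Let $g=q-\mathbb E_0q$ and $\sigma^2=\mathbb E_0[g^2]$. Since $\mathcal C$ is nonempty, $q$ is not constant, so $\sigma>0$. Taking $f=g$ in (5) gives $\langle\tau_{q,S}^2\rangle\le\langle(\mathbb E_Sg)^2\rangle\le\gamma\sigma^2$. The two terms of the tolerance (1) then yield

$$
\langle\operatorname{Var}_S[q]\rangle\le\frac{\gamma\sigma^2}{2a},\qquad 2M\le\frac{3\sigma\sqrt\gamma}{a}.
$$

Next take $f=g^2$ in (5). Since $|g|\le2M$, we have $\mathbb E_0[g^4]\le4M^2\sigma^2$, and so $|\langle\mathbb E_S[g^2]\rangle-\sigma^2|\le2M\sigma\sqrt\gamma$. Therefore

$$
\sigma^2\le\langle(\mathbb E_Sg)^2\rangle+\langle\operatorname{Var}_S[q]\rangle+2M\sigma\sqrt\gamma
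\le\gamma\sigma^2\Big(1+\frac1{2a}+\frac3a\Big).
$$

Dividing by $\sigma^2$ gives (4). ∎

The last lemma is the only step that uses the form of the Ising model.

**Lemma A.3.** *If $\theta\le1/(4s)$, then $0\le K(S,S')\le|V_{S,S'}|^2\theta^2$ for all $S,S'\in\mathcal E$.*

*Proof.* We first bound the moments of a single model $\mathbb P_S$. Let $t=\tanh\theta\le\theta$, so that $e^{\theta x_ux_v}=(1+tx_ux_v)\cosh\theta$. For $F\subseteq S$, let $\partial F$ be the set of vertices of odd degree in $F$. Multiplying out over the edges and summing over $x$ gives

$$
\mathbb E_S[X_B]=\frac{W(B)}{W(\varnothing)},\qquad W(B)=\sum_{F\subseteq S:\ \partial F=B}t^{|F|}.
$$

Thus $\mathbb E_S[X_B]\ge0$, and it vanishes unless $B$ is a subset of $V(S)$ of even size.

Let $B\subseteq V(S)$ have even size $r\ge2$, and fix $u\in B$. Every $F$ with $\partial F=B$ contains some edge $\{u,v\}$. For each fixed $v$, deleting this edge is injective and leaves an edge set whose odd-degree vertices are $B\triangle\{u,v\}$. Hence

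$$
\mathbb E_S[X_B]\le\theta\sum_{v\in V(S)\setminus\{u\}}\mathbb E_S\big[X_{B\triangle\{u,v\}}\big].
$$

The set $B\triangle\{u,v\}$ has size $r-2$ for the $r-1$ choices of $v$ in $B$. It has size $r$ for the other choices, of which there are at most $s$. So $\mu_r=\max_{|B|=r}\mathbb E_S[X_B]$ satisfies

$$
\mu_r\le(r-1)\theta\,\mu_{r-2}+s\theta\,\mu_r .
$$

Since $s\theta\le1/4$, this gives $\mu_r\le(r-1)\rho\,\mu_{r-2}$ with $\rho=4\theta/3$. As $\mu_0=1$, we have $\mu_2\le\rho$. Induction using $(r-1)^2\le r(r-1)$ now gives

$$
\mu_r^2\le\tfrac12\,r!\,\rho^r\qquad\text{for even }r\ge2. \tag{6}
$$

The functions $X_B$ form an orthonormal basis of $L^2(\mathbb P_0)$, and $\mathbb E_0[L_SX_B]=\mathbb E_S[X_B]$. Let $k=|V_{S,S'}|$, and note that $k\rho\le1/3$. By Parseval's identity, and (6) applied to both $S$ and $S'$,

$$
0\le K(S,S')=\sum_{\varnothing\ne B\subseteq V_{S,S'}}\mathbb E_S[X_B]\,\mathbb E_{S'}[X_B]
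\le\frac12\sum_{r=2,4,\dots}\binom kr r!\,\rho^r
\le\frac{(k\rho)^2}{2(1-1/9)}=k^2\theta^2 .
$$

The last inequality uses $\binom kr r!\le k^r$ and sums the geometric series. ∎

*Proof of Theorem 3.1.* By Lemma A.1, it is enough to rule out a query $q$ for which $\mathcal C=\mathcal C(q)$ has $|\mathcal C|>d^{-\eta-1}|\mathcal E|$. Suppose there is one, and set

$$
\ell=\frac{(\eta+4)\log d}{\log\zeta}.
$$

Fix $S\in\mathcal C$. By (2), the number of $S'\in\mathcal E$ with $|V_{S,S'}|>\ell$ is at most

$$
s\,\zeta^{-\ell}|\mathcal E|=s\,d^{-\eta-4}|\mathcal E|\le s\,d^{-3}|\mathcal C|\le|\mathcal C|/s^2 .
$$

Lemma A.3 gives $|K(S,S')|\le s^2\theta^2$ for these $S'$, and $|K(S,S')|\le\ell^2\theta^2$ for all others. By (3), the quantity $\gamma$ of Lemma A.2 therefore satisfies

$$
\gamma\le\theta^2(\ell^2+1)\le\Big(\theta\,(\eta+4)\,\frac{\log d+\log\zeta}{\log\zeta}\Big)^2\le\frac a4 .
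$$

Lemma A.3 also gives $\gamma\le s^2\theta^2\le1/16$. Thus

$$
\gamma+\frac{7\gamma}{2a}\le\frac1{16}+\frac78<1,
$$

which contradicts (4). ∎
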